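# Walking in Circles: A Counterexample and a Short Convergence Proof for Adaptive Sinkhorn DRO

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive distributionally robust optimization lets a model reshape its own uncertainty set during training. Huang, Li and Ding (NeurIPS 2025) state that their method, AdaDRO, reaches an $\epsilon$-stationary point in $O(\epsilon^{-4}\log\frac1\epsilon)$ iterations. We show that **this theorem is false as stated**, so it has no proof at full strength. On a two-parameter instance satisfying all of its hypotheses, the iterates stay bounded and the gradient norm never falls below a positive constant. We then give short, self-contained proofs of two corrected statements. If the cost and the filter are computed from the running average of the iterates, the claimed iteration and sample bounds hold under the original assumptions. For the original update, they hold up to an additive error quadratic in the sensitivity of the uncertainty set, and this order is optimal.

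## 1 Introduction

A classifier trained on one distribution is often used on another. *Distributionally robust optimization (DRO)* prepares for this by minimizing the worst expected loss over an *uncertainty set*. In Sinkhorn DRO [15], a transport cost and a reference distribution determine that set. The AdaDRO method of Huang, Li and Ding [9] learns both: at step $t$, the parameter $\theta_t$ defines the cost and filters the reference distribution. The method then takes a stochastic gradient step on

$$F_t(\theta)=\mathbb E_{q\sim Q_t}[\ell(\theta,q)],$$

where $Q_t$ is the resulting worst-case distribution.

The main theorem of [9] is Theorem 3.2, stated in full as Theorem B.7. It assumes four regularity conditions, bounded iterates, a multilevel gradient estimator and step sizes $\alpha/\sqrt{t+1}$. It concludes that

$$\min_{t<T}\mathbb E\|\nabla F_t(\theta_t)\|^2\le\epsilon^2
\quad\text{with } T=O\big(\epsilon^{-4}\log\tfrac1\epsilon\big)\text{ and }O\big(\epsilon^{-4}\log^2\tfrac1\epsilon\big)\text{ samples}. \tag{1}$$

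The proof has a gap. Inequality (102) of [9] contains a drift term $O(\alpha_t\log\epsilon^{-1})$. Summing it and dividing by $\sum_t\alpha_t$ leaves $O(\log\epsilon^{-1})$, but (103) records this with an extra factor $1/T$. The gap reflects a real obstacle:

*An uncertainty set that moves as fast as the model can undo all the progress of each gradient step.*

Our contributions are as follows.

- We disprove (1) with one instance that works for every step-size constant and every truncation level (Theorem 3.1).
- We recover (1) under the original assumptions by letting the cost and the filter move more slowly (Theorem 3.2). The proof is ordinary descent on a single potential.
- We bound the error that remains for the original update, and show that its order is optimal (Theorem 3.3).

To picture the counterexample, think of Penrose's endless staircase. Each sample's loss is periodic in the polar angle of $\theta$, so it falls along some arcs and rises along others. The filter keeps a sample only while its loss is falling. The algorithm therefore sees a downhill slope all the way around the circle.

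### 1.1 Other Related Works

**Decision-dependent distributions.** AdaDRO fits the framework of performative prediction, where retraining can fail to converge [13] and finding stable points is PPAD-hard [2]. Those results allow general distribution maps, whereas our example uses the particular cost, filter and estimator of [9]. The closest analysis is by Li and Wai [11], whose time-varying Lyapunov argument we follow. For smooth nonconvex losses, sensitivity $\kappa$ and gradient noise $\sigma$, they bound the limiting error of SGD by $O(\sigma\kappa+\kappa^2)$. They obtain $O(\kappa^2)$ with exact gradients, or with lazy deployment [12] as its epochs grow. Theorem 3.3 needs neither. It uses the Moreau envelope method of Davis and Drusvyatskiy [4], with inexact quadratic bounds in the spirit of [5].

**Other tools.** Our potential is the dual objective of Wang, Gao and Xie [15]. Multilevel gradient estimators are analyzed in [8, 10, 15]. The importance-sampling bounds behind Lemma A.2 are standard [1], and we reprove them. The descent and summation arguments follow [6] and [16]. Slowly moving auxiliary parameters are familiar from two-timescale approximation [3] and weight-averaged teachers [14].

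## 2 Preliminaries

We write $\theta\in\mathbb R^d$ for the parameter in the loss and $\phi\in\mathbb R^d$ for the parameter defining the cost and the filter. **AdaDRO is the case $\phi_t=\theta_t$.** We follow the formal description in Appendix B of [9].

### 2.1 Adaptive Sinkhorn DRO

**Cost and filter.** Let $P_{\rm tr}$ be the training distribution and $\nu$ the reference distribution. The cost $C_\phi$ is a feature cost $c-\mathrm{Ker}(g_\phi(x),g_\phi(y))$, built from an encoder $g_\phi$, plus a label cost. Each $q\sim\nu$ has an augmented partner $q'$. The coupling $\gamma_\phi(q,\cdot)$ is the probability density on partners proportional to $e^{-C_\phi(q,\cdot)/\eta}$, where $\eta$ is the entropic parameter [9, (109)]. The threshold of [9, (15)] is

$$\tau(u;\phi)=\tau_1\frac{\tau_2(u)}{\max_v\tau_2(v)},\qquad \tau_1=\mathbb E_{q\sim\nu}\gamma_\phi(q,q'),\qquad \tau_2(u)=\mathbb E_{q\sim\nu}\gamma_\phi(q,u). \tag{2}$$

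Define the margin $m_\phi(q)=\gamma_\phi(q,q')-\tau(q';\phi)$. The filter keeps $S_\phi=\{m_\phi\ge0\}$, and $\nu_\phi$ denotes $\nu$ conditioned on $S_\phi$.

**Worst-case distribution.** Fix $\lambda,\beta>0$. (In [9], $\beta=1/(\lambda\eta)$ in the main text and $\beta=1$ in Appendix B.) Let $Q_p$ have density

$$w_p(q)\propto e^{\beta(\ell(\theta,q)-\lambda C_\phi(p,q))}$$

with respect to $\nu_\phi$, and put

$$V(\theta;\phi)=\mathbb E_{p\sim P_{\rm tr}}\mathbb E_{q\sim Q_p}\nabla\ell(\theta,q).$$

The distribution $Q_t$ is $\mathbb E_pQ_p$ evaluated at $(\theta_t,\phi_t)$. Hence $V_t:=\nabla F_t(\theta_t)=V(\theta_t;\phi_t)$.

**Update.** Draw a level $j\in\{0,\dots,L\}$ with probability $\rho_j=2^{-j-1}/(1-2^{-L-1})$, and draw $q_1,\dots,q_{2^j}$ independently from $\nu_{\phi_t}$. With $\widehat V_{-1}=0$, set

$$\widehat V_k=\mathbb E_p\frac{\sum_{i\le 2^k}w_p(q_i)\nabla\ell(\theta_t,q_i)}{\sum_{i\le2^k}w_p(q_i)},\qquad
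\mathtt{grad}_t=\frac{\widehat V_j-\widehat V_{j-1}}{\rho_j}.$$

The update is $\theta_{t+1}=\theta_t-\alpha_t\mathtt{grad}_t$ with $\alpha_t=\alpha/\sqrt{t+1}$. Here $\theta_0$ is the parameter entering the main loop, which claim (1) does not restrict.

### 2.2 Key Assumptions

The first four assumptions are those of [9].

**Assumption 1.** Uniformly in the samples, $\nabla\ell$ is $L_\theta$-Lipschitz in $\theta$ and $C_\phi$ is $L_C$-Lipschitz in $\phi$.

**Assumption 2.** Uniformly in the samples, $\gamma_\phi$ is $L_\gamma$-Lipschitz and $\tau$ is $L_\tau$-Lipschitz in $\phi$.

**Assumption 3.** For all $\phi$ and $s>0$, we have $\nu(|m_\phi|\le s)\le L_Bs$.

**Assumption 4.** For all $\phi$, we have $\nu(S_\phi)\ge\delta>0$.

The analysis in [9] also takes the loss, its gradient and the cost to be bounded (Theorem B.4 and Proposition B.5). We record this explicitly.

**Assumption 5.** A closed convex set $\Omega$ contains every $\phi_t$ and the closed unit ball around every $\theta_t$. For parameters in $\Omega$, $p\in\operatorname{supp}P_{\rm tr}$ and $q\in\operatorname{supp}\nu$,

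$$0\le\ell\le B,\qquad 0\le C\le B_C,\qquad \|\nabla\ell\|\le G,\qquad\text{where }G\ge1.$$

We allow constants to be added to $\ell$ and $C$ to arrange this, since they do not affect $w_p$ or $\nabla\ell$. If the bounds are global, take $\Omega=\mathbb R^d$. If they hold on a ball of radius $M$ containing the iterates, Assumption 1 extends them, with larger constants, to radius $M+1$.

We use the constants

$$R=e^{\beta(B+\lambda B_C)},\qquad K=R^2G,\qquad \sigma^2=12K^2(L+1),\qquad \Lambda=L_\theta+\beta G^2+G,$$

and the *sensitivity*

$$\kappa=\frac{(e^{\beta B}-1)\,e^{\beta\lambda B_C}}{\beta\delta}\Big(\beta\lambda L_C+L_B(L_\gamma+L_\tau)\Big).$$

## 3 Our Results

**High-level idea.** The vector $V(\theta;\phi)$ is the $\theta$-gradient of a bounded potential $\Phi(\theta;\phi)$. A gradient step lowers $\Phi$ by about $\alpha_t\|V_t\|^2$, while moving $\phi$ can raise it by $\kappa\|\phi_{t+1}-\phi_t\|$. For AdaDRO, both changes have order $\alpha_t$. For a running average, the second has order $\alpha_t^2$ and joins the usual noise term.

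### 3.1 AdaDRO Revisited: A Counterexample

**Theorem 3.1 (Non-convergence).** *Fix $\lambda,\beta>0$. For each $b\in(0,1]$, there is an instance with $d=2$, cross-entropy loss and the filter (2) that satisfies Assumptions 1–5 on $\Omega=\mathbb R^2$, with $\kappa=O(b)$, and has the following property. For every $\alpha>0$, $L\ge0$ and $\|\theta_0\|\ge1$, every run of AdaDRO satisfies*

$$\|\theta_t\|\le M:=\max\{\|\theta_0\|,1+6\alpha\}\quad\text{and}\quad\|\nabla F_t(\theta_t)\|\ge b/M\qquad\text{for all }t.$$

Taking $b=1$ and $\epsilon<1/M$ contradicts (1) for every $T$. The proof is in Appendix B.

### 3.2 Convergence with a Slowly Moving Uncertainty Set

**Theorem 3.2 (Corrected convergence theorem).** *Suppose Assumptions 1–5 hold, $\phi_t$ is determined before the samples of step $t$ are drawn, and $\|\phi_{t+1}-\phi_t\|\le D/(t+1)$. Then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F_t(\theta_t)\|^2\le\frac{K^2}{4^L}+\frac2{\sqrt T}\Big(\frac{B+2\kappa D}{\alpha}+\Lambda\alpha\sigma^2\Big).$$

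Under the hypothesis $\|\theta_t\|\le M$ of [9], the running average $\phi_t=(\theta_0+\dots+\theta_t)/(t+1)$ qualifies with $D=2M$, because $\phi_{t+1}-\phi_t=(\theta_{t+1}-\phi_t)/(t+2)$. Without that hypothesis, one can move $\phi_t$ toward $\theta_{t+1}$ by a distance of at most $D/(t+1)$. In both cases the cost and the filter still adapt at every step, and $\kappa$ need not be small.

### 3.3 A Sharp Guarantee for the Original Update

**Theorem 3.3 (Error floor of AdaDRO).** *Suppose Assumptions 1–5 hold and $\phi_t=\theta_t$. Then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F_t(\theta_t)\|^2\le12\kappa^2+\frac{3K^2}{4^L}+\frac3{\sqrt T}\Big(\frac B\alpha+4\Lambda\alpha\sigma^2\Big).$$

The term $12\kappa^2$ cannot be replaced by $o(\kappa^2)$ as $\kappa\to0$. Indeed, for $\|\theta_0\|=1$ and $\alpha\le1$, Theorem 3.1 keeps the left side at least $b^2/49$ for all $T$ and $L$, while $\kappa=O(b)$.

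**Corollary 3.4 (Complexity).** *Let $0<\epsilon<1/2$, $L=\lceil\log_2(3K/\epsilon)\rceil$ and $\alpha=(L+1)^{-1/2}$. In the setting of Theorem 3.2, statement (1) holds, with samples counted in expectation. In the setting of Theorem 3.3, it holds with the bound $\epsilon^2+12\kappa^2$ in place of $\epsilon^2$.*

The proofs are in Appendix A.

**Remark 1.** The corollary tunes $\alpha$ to $\epsilon$. To use any fixed $\alpha$ instead, average $L+1$ independent copies of $\mathtt{grad}_t$. The bias is unchanged, and the second moment is at most $G^2+12K^2$. The same proofs then give $O(\epsilon^{-4})$ iterations and $O(\epsilon^{-4}\log^2\frac1\epsilon)$ samples.

**Remark 2.** Classical rejection sampling removes the multilevel estimator altogether. Draw $p\sim P_{\rm tr}$. Then draw $q\sim\nu$ repeatedly, accepting with probability $\mathbb I[q\in S_\phi]\,e^{\beta(\ell-B-\lambda C)}$. This yields an exact sample of $Q_t$ after at most $R/\delta$ draws on average. Its loss gradient is unbiased and bounded by $G$, so both complexity bounds become $O(\epsilon^{-4})$.

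## 4 Conclusion

Lipschitz dependence of the uncertainty set on the model does not make AdaDRO converge. It guarantees stationarity only up to an error of order $\kappa^2$. Slowing the cost and the filter restores the claimed rates.

**Limitations.** Theorem 3.2 gives stationarity for the uncertainty set in use at step $t$, which is built from $\phi_t$. It does not give stationarity for the set that $\theta_t$ itself would generate. The counterexample uses a hand-built encoder, a fixed linear head and data from one class. Assumptions 1–5 permit all three, but the example says nothing about the experiments in [9].

## A Theoretical Foundations

We prove one inequality for the potential, bound the moments of the estimator, and telescope. Throughout, $\mathbb E_t$ denotes expectation conditional on the history before step $t$.

### A.1 Stability of the Potential

Let $\mu_{\phi,p}$ be the probability measure whose $\nu$-density is proportional to $k_\phi(q)=\mathbb I[q\in S_\phi]\,e^{-\beta\lambda C_\phi(p,q)}$. Define

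$$\Phi(\theta;\phi)=\frac1\beta\,\mathbb E_{p\sim P_{\rm tr}}\log\mathbb E_{q\sim\mu_{\phi,p}}e^{\beta\ell(\theta,q)}.$$

On $\Omega\times\Omega$ we have $0\le\Phi\le B$.

**Lemma A.1.** *For $\theta,\theta+z,\phi,\phi'\in\Omega$,*

$$\big|\Phi(\theta+z;\phi')-\Phi(\theta;\phi)-\langle V(\theta;\phi),z\rangle\big|\le\tfrac\Lambda2\|z\|^2+\kappa\|\phi'-\phi\|.$$

*Proof.* **(i) Moving $\theta$.** Put $\Delta(q)=\ell(\theta+z,q)-\ell(\theta,q)$, so that $|\Delta|\le G\|z\|$. Then

$$\Phi(\theta+z;\phi)-\Phi(\theta;\phi)=\beta^{-1}\mathbb E_p\log\mathbb E_{Q_p}e^{\beta\Delta}.$$

Jensen's inequality and Hoeffding's lemma [7] give $0\le\log\mathbb Ee^X-\mathbb EX\le c^2/2$ whenever $|X|\le c$. So the right side is within $\beta G^2\|z\|^2/2$ of $\mathbb E_p\mathbb E_{Q_p}\Delta$. By Assumption 1, this mean is within $L_\theta\|z\|^2/2$ of $\langle V(\theta;\phi),z\rangle$.

**(ii) Moving $\phi$.** A point in exactly one of $S_\phi$ and $S_{\phi'}$ has $|m_\phi|\le(L_\gamma+L_\tau)\|\phi'-\phi\|$. Assumptions 1, 3 and 4 therefore give

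$$\|k_{\phi'}-k_\phi\|_{L^1(\nu)}\le\big(\beta\lambda L_C+L_B(L_\gamma+L_\tau)\big)\|\phi'-\phi\|,\qquad \|k_\phi\|_{L^1(\nu)}\ge\delta e^{-\beta\lambda B_C}.$$

The total variation distance between $\mu_{\phi,p}$ and $\mu_{\phi',p}$ is at most the ratio of these two norms. Since $1\le e^{\beta\ell}\le e^{\beta B}$, the two means of $e^{\beta\ell}$ differ by at most $e^{\beta B}-1$ times that ratio. The logarithm is 1-Lipschitz on $[1,\infty)$, so $\Phi$ is $\kappa$-Lipschitz in $\phi$. ∎

### A.2 Gradient Estimation

**Lemma A.2.** *The bias $e_t=\mathbb E_t\mathtt{grad}_t-V_t$ satisfies $\|e_t\|\le K2^{-L}$. Moreover, $\mathbb E_t\|\mathtt{grad}_t\|^2\le\sigma^2$, and a step uses at most $L+1$ samples on average.*

*Proof.* By Jensen's inequality, it suffices to treat a fixed $p$. The density $w=w_p$ has mean 1 and takes values in $[1/R,R]$. Put $v=\mathbb E[w\nabla\ell]$ and $n=2^j$. Then $\widehat V_j-v=A/W$, where

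$$A=\frac1n\sum_{i\le n}w(q_i)\big(\nabla\ell(\theta_t,q_i)-v\big),\qquad W=\frac1n\sum_{i\le n}w(q_i)\ge\frac1R.$$

We have $\mathbb EA=0$. Independence gives $\mathbb E\|A\|^2\le RG^2/n$ and $\mathbb E(W-1)^2\le R/n$. Using Cauchy–Schwarz for the second bound below,

$$\mathbb E\|A/W\|^2\le K^2/n,\qquad \|\mathbb E[A/W]\|=\|\mathbb E[A(1-W)/W]\|\le K/n.$$

The bias bound follows because $\mathbb E_t\mathtt{grad}_t=\mathbb E_t\widehat V_L$. For $j\ge1$, the first bound gives $\mathbb E\|\widehat V_j-\widehat V_{j-1}\|^2\le6K^22^{-j}$. This also holds for $j=0$, since $\|\widehat V_0\|\le G$. Finally, $2^{-j-1}\le\rho_j\le2^{-j}$, so

$$\mathbb E_t\|\mathtt{grad}_t\|^2\le\sum_{j\le L}\frac{6K^22^{-j}}{\rho_j}\le\sigma^2,\qquad\sum_{j\le L}\rho_j2^j\le L+1.\qquad∎$$

### A.3 Convergence Analysis

**Lemma A.3.** *If $0\le u_t\le B$ and $u_{t+1}\le u_t-\alpha_tc_t+\alpha_t^2H$ with $H\ge0$, then*

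$$\frac1T\sum_{t<T}c_t\le\frac{B/\alpha+2\alpha H}{\sqrt T}.$$

*Proof.* Divide by $\alpha_t$ and sum. Since $1/\alpha_t$ increases, summation by parts gives $\sum_{t<T}(u_t-u_{t+1})/\alpha_t\le B/\alpha_{T-1}=B\sqrt T/\alpha$. Also $\sum_{t<T}\alpha_t\le2\alpha\sqrt T$. ∎

*Proof of Theorem 3.2.* Let $u_t=\mathbb E\Phi(\theta_t;\phi_t)$. Apply Lemma A.1 with $z=-\alpha_t\mathtt{grad}_t$ and $\|\phi_{t+1}-\phi_t\|\le D\alpha_t^2/\alpha^2$. Since $\langle V_t,V_t+e_t\rangle\ge\frac12(\|V_t\|^2-\|e_t\|^2)$, Lemma A.2 gives

$$u_{t+1}\le u_t-\frac{\alpha_t}2\Big(\mathbb E\|V_t\|^2-\frac{K^2}{4^L}\Big)+\alpha_t^2\Big(\frac{\Lambda\sigma^2}2+\frac{\kappa D}{\alpha^2}\Big).$$

Now apply Lemma A.3. ∎

*Proof of Theorem 3.3.* Put $\Psi(\theta)=\Phi(\theta;\theta)$. Lemma A.1 shows that $\Psi$ is continuous on $\Omega$. Combined with $\kappa\|z\|\le\frac\Lambda2\|z\|^2+\frac{\kappa^2}{2\Lambda}$, it also gives

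$$|\Psi(\theta_t+z)-\Psi(\theta_t)-\langle V_t,z\rangle|\le\Lambda\|z\|^2+\frac{\kappa^2}{2\Lambda}\qquad(\theta_t+z\in\Omega). \tag{3}$$

Define the Moreau envelope

$$U(\theta)=\min_{y\in\Omega}\big\{\Psi(y)+2\Lambda\|y-\theta\|^2\big\}.$$

It lies in $[0,B]$ on $\Omega$. Let $y=\theta_t+z$ attain $U(\theta_t)$. Applying (3) to this point and to the competitor $\theta_t-V_t/(6\Lambda)\in\Omega$ yields

$$\langle V_t,z\rangle+\Lambda\|z\|^2-\frac{\kappa^2}{2\Lambda}\ \le\ U(\theta_t)-\Psi(\theta_t)\ \le\ -\frac{\|V_t\|^2}{12\Lambda}+\frac{\kappa^2}{2\Lambda}.$$

Together with $\langle e_t,z\rangle\le\Lambda\|z\|^2+\|e_t\|^2/(4\Lambda)$, this gives

$$4\Lambda\langle V_t+e_t,z\rangle\le-\tfrac13\|V_t\|^2+4\kappa^2+\|e_t\|^2.$$

The same $y$ is a competitor for $U(\theta_{t+1})$, so

$$U(\theta_{t+1})\le U(\theta_t)+4\Lambda\alpha_t\langle\mathtt{grad}_t,z\rangle+2\Lambda\alpha_t^2\|\mathtt{grad}_t\|^2.$$

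Since $z$ depends only on $\theta_t$, Lemma A.2 gives

$$\mathbb E_tU(\theta_{t+1})\le U(\theta_t)-\alpha_t\Big(\tfrac13\|V_t\|^2-4\kappa^2-\frac{K^2}{4^L}\Big)+2\Lambda\sigma^2\alpha_t^2.$$

Take expectations and apply Lemma A.3. ∎

*Proof of Corollary 3.4.* In both theorems, the term containing $4^{-L}$ is at most $\epsilon^2/3$, and the last term is $O(\sqrt{(L+1)/T})$. So $T=O(\epsilon^{-4}(L+1))$ suffices. A minimum is at most an average, and the expected number of samples is at most $T(L+1)$. ∎

## B Proof of Theorem 3.1

### B.1 Construction

The input space consists of two copies of the unit sphere in $\mathbb R^3$. Augmentation sends a point $x$ of the first copy to its twin $x'$ in the second. There are two classes, and every sample has label 1. Let $\nu$ be uniform on the first copy, let $P_{\rm tr}$ be any distribution on that copy, and take $\eta=1$.

Write $\theta=r(\cos\psi,\sin\psi)$, and let $\omega(x)$ be the longitude of $x$, set to zero at the poles. Fix two smooth functions:

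- a cutoff $\chi:[0,\infty)\to[0,1]$, equal to 0 on $[0,\frac12]$ and to 1 on $[1,\infty)$;
- a $\pi$-periodic function $h$ with $|h|\le2$ and $h(u)=u$ for $|u|\le\pi/3$.

Define

$$\ell(\theta,x)=20+b\,\chi(r)\Big[\tfrac12\big(1-\tfrac1r\big)^2+h\big(\omega(x)-\psi\big)\Big], \tag{4}$$

with $\ell=20$ at $r=0$. Let $n_\theta\in\mathbb R^3$ be the normalization of $(\theta,1-\chi(r))$, a vector of length at least $\frac12$. Let $O_\theta=2n_\theta n_\theta^\top-I$, which is orthogonal. The encoder, with values in $\mathbb R^4$, is

$$g_\theta(x)=\big(x,\,-\log(e^{\ell(\theta,x)}-1)\big),\qquad g_\theta(x')=\big(\tfrac14O_\theta x,\,0\big).$$

Take the fixed class weights $(0,0,0,1)$ and $0$. The cross-entropy at $x$ is then exactly (4), and at $x'$ it is the constant $\log2$. For the cost, use the dot-product kernel, which Lemma C.1 of [9] allows. The label cost is constant.

### B.2 Verification of Technical Assumptions

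**Assumptions 1 and 5.** The cutoff removes the singularity at $r=0$. Hence $\ell$ and its first two $\theta$-derivatives are bounded uniformly in $\theta$, $x$ and $b$, and $|\ell-20|\le3b$. The encoder and the cost are therefore bounded and Lipschitz in $\theta$, uniformly in $b$. After subtracting a constant from $\ell$, we may take $B=6b$.

**The filter.** The coupling density is

$$\gamma_\theta(x,y')=Z^{-1}e^{\langle x,O_\theta y\rangle/4}.$$

By rotational symmetry, $Z$ is an absolute constant and $\tau_2\equiv1$. Put $s=|\langle x,n_\theta\rangle|$. Under $\nu$, this is uniform on $[0,1]$ by Archimedes' theorem. Since $\langle x,O_\theta x\rangle=2s^2-1$, with $c_0=e^{-1/4}/Z$ we obtain

$$\gamma_\theta(x,x')=c_0e^{s^2/2},\qquad \tau=c_0\int_0^1e^{u^2/2}\,du=:c_0e^{s_0^2/2}.$$

Here $0<s_0<1$, and Jensen's inequality gives $s_0^2\ge1/3$. Thus

$$S_\theta=\{x:|\langle x,n_\theta\rangle|\ge s_0\},\qquad \tfrac12<s_0<1. \tag{5}$$

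**Assumptions 2–4.** The map $\theta\mapsto n_\theta$ is Lipschitz and $\tau$ is constant, which gives Assumption 2. The margin satisfies

$$|m_\theta(x)|\ge\tfrac{c_0}2|s^2-s_0^2|\ge\tfrac{c_0s_0}2|s-s_0|,$$

so Assumption 3 holds with $L_B=4/(c_0s_0)$. Assumption 4 holds with $\delta=1-s_0$. Every constant in $\kappa$ other than $B=6b$ can be chosen independently of $b$, so $\kappa=O(b)$.

### B.3 Analysis of the Iterates

**Step 1: All retained samples have the same gradient.** Let $r\ge1$, so that $n_\theta=(\cos\psi,\sin\psi,0)$. For $x\in S_\theta$, (5) gives $|\cos(\omega(x)-\psi)|\ge s_0>\frac12$. So $\omega(x)-\psi$ lies in $(-\pi/3,\pi/3)$ modulo $\pi$, where $h'=1$. In the polar orthonormal frame $(\mathbf e_r,\mathbf e_\psi)$,

$$\nabla\ell(\theta,x)=\frac br\,(a\,\mathbf e_r-\mathbf e_\psi),\qquad a=\frac{r-1}{r^2}\in[0,1]. \tag{6}$$

This does not depend on $x$. Whatever the weights $w_p$ are, $V(\theta;\theta)$ and every $\widehat V_j$ with $j\ge0$ equal (6).

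**Step 2: The iterates stay in an annulus.** Suppose $r=\|\theta_t\|\in[1,M]$. By Step 1, $\mathtt{grad}_t$ equals $V_t/\rho_0$ at level 0 and vanishes at the other levels. Since $\rho_0\ge\frac12$,

$$\theta_{t+1}=\theta_t-\frac\xi r(a\,\mathbf e_r-\mathbf e_\psi)\qquad\text{for some }\xi\in[0,2\alpha].$$

Consequently,

$$\|\theta_{t+1}\|^2=r^2-2\xi a+\frac{\xi^2(1+a^2)}{r^2}=r^2+\frac{\xi}{r^2}\big(\xi(1+a^2)-2(r-1)\big). \tag{7}$$

The minimum of (7) over all real $\xi$ is $r^2/(1+a^2)$. This is at least 1, because $a^2\le a\le r-1$.

If $r\ge1+\xi$, then (7) gives $\|\theta_{t+1}\|\le r$. Otherwise, $\|\theta_{t+1}\|\le r+\sqrt2\,\xi\le1+3\xi\le1+6\alpha$.

By induction, $1\le\|\theta_t\|\le M$ for all $t$. The $\mathbf e_\psi$-component of (6) now gives $\|\nabla F_t(\theta_t)\|\ge b/M$. ∎

**Remark 3 (Other readings of the algorithm).** The main text of [9] mentions two ingredients that its formal analysis omits. Neither rescues (1).

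*Calibration loss.* Suppose the update also descends $-\log\gamma_\theta(x,x')=\text{const}-s^2/2$. Take $b=1$ and change the last encoder coordinate so that the cross-entropy is $\ell+s^2/2$. The total loss is then (4) plus a constant, so the iterates are unchanged. If $F_t$ counts only the cross-entropy, the bound $\|\nabla(s^2/2)\|\le1/(2r)$ for $r\ge1$ still gives $\|\nabla F_t(\theta_t)\|\ge1/(2M)$.

*Label-level filter.* Suppose (2) is also applied to the predicted class probabilities. In either version the cross-entropy on $\operatorname{supp}\nu$ lies in $[17,24]$, so the confidence in class 1 lies in $[e^{-24},e^{-17}]$. Its threshold is $\tau_1^2/(1-\tau_1)\le2e^{-34}$. This filter therefore keeps every sample, with a uniform positive margin.
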